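# The Complexity of Deciding When Ex-post IR Persuasion Is Costless

Claude

*Autonomous unpublished manuscript*

## Abstract

In ex-post individually rational (ex-post IR) Bayesian persuasion, the sender may not induce an action that he likes less than the receiver's action under the prior. Zhang, Zheng, Paes Leme and Wu ask when this constraint is costless at every prior. For a sender who ranks the $n$ actions in the same way in all states, they give an $O(n\log n)$ test when there are two states. We determine how far such a test can be extended. Let $N$ be the input length and $m$ the smaller of the number of states and the number of actions.

First, the question is coNP-complete and can be decided in time $N^{O(m^2)}$. Under the Exponential Time Hypothesis (ETH) it requires time $N^{\Omega(m^2)}$, whether $m$ counts states or actions. With two states, $n\log n$ is optimal for algebraic computation trees. Second, the quadratic exponent also appears unconditionally. If $m$ is large and the other dimension of the game is at most $D$, where $D\ge m^4$, then the priors at which the constraint is costly form $D^{\Theta(m^2)}$ connected components in the worst case. Third, it is NP-hard to distinguish games in which the constraint is always costless from games in which it removes almost all of the sender's utility at some prior. The hardness results and the component lower bound need only a state-independent sender with three payoff levels.

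## 1 Introduction

Bayesian persuasion [Kamenica and Gentzkow, 2011] assumes that the sender carries out his signaling scheme even when the realized signal hurts him. Zhang et al. [2023] weaken this assumption. They call a scheme *ex-post IR* if none of its signals leaves the sender worse off than silence. At a given prior, a linear program finds the best such scheme. Their central question concerns the game as a whole: when does the constraint cost nothing, whatever the prior? They answer it geometrically for two states and obtain an $O(n\log n)$ test. They note that the method does not reach larger state spaces, where they treat two special families of games instead.

The following example shows what changes with a third state.

**Example 1.1 (Lending with two risks).** A borrower is either sound (state $\omega$) or has one of two problems (states $\theta_1,\theta_2$). Given a belief $\mu$, a lender computes the risk scores $x_i=20\mu(\theta_i)/\mu(\omega)$. She rejects the application unless $(x_1,x_2)\in[0,1]^2$. Inside this square she compares $\sigma=2x_1+4x_2$ with a threshold $T$. She grants a large unsecured loan if $\sigma\le T-\frac12$, a large secured loan if $\sigma\ge T+\frac12$, and a small loan otherwise. The sender gets $10$ from a large loan, $1$ from a small loan and $0$ from a rejection.

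If $T=3$, all four corners of the square lead to a large loan. Every prior in the square can be split into corners, and outside the square the constraint is vacuous. So ex-post IR is costless at every prior. If $T=2$, the corner $(1,0)$ leads to a small loan. Any disclosure at this prior risks a rejection, so an ex-post IR sender gets $1$. Full disclosure would give him $200/21$.

Here the answer depends on whether $T$ is a subset sum of $\{2,4\}$. The example also suggests an algorithm: inspect the corners of the receiver's best-response regions. Let $N$ be the length of the input and $m$ the smaller of the number of states and the number of actions. There are only $N^{O(m)}$ corners, but the question turns out to be much harder than this count suggests. We prove three groups of results, for senders whose ranking of the actions does not depend on the state.

1. First, we find the complexity of the question. It is coNP-complete and can be decided in time $N^{O(m^2)}$. Under ETH it needs time $N^{\Omega(m^2)}$, both for games with $m$ states and for games with $m$ actions (Theorems 3.1 and 4.1). So unless NP = coNP, the games in which ex-post IR is costless have no characterization by efficiently checkable certificates. With two states, the $O(n\log n)$ bound of Zhang et al. is optimal for algebraic computation trees (Proposition 4.1).

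2. Second, we show without any complexity assumption that the quadratic exponent is part of the geometry. Let $m$ be large and $D\ge m^4$. With at most $m$ states and $D$ actions, or at most $m$ actions and $D$ states, the priors at which ex-post IR is costly can form $D^{\Omega(m^2)}$ connected components. They never form more than $D^{O(m^2)}$ (Theorem 4.2).

3. Third, we consider the size of the loss. For every $\varepsilon\in(0,\frac12)$ and payoffs in $[0,1]$, it is NP-hard to distinguish games with no loss from games in which, at some prior, ex-post IR lowers the sender's utility from at least $1-\varepsilon$ to $\varepsilon$ (Theorem 5.1). For positive sender payoffs, the worst ratio between the two optimal utilities can be approximated within a factor $m$ in time $N^{O(m)}$. Under ETH this linear exponent is optimal, even for a factor $2^{\sqrt N}$.

Apart from the two-state bound, our lower bounds use games in which the sender's utility is state independent and takes at most three values, and in which every action is the receiver's unique best response at some belief. Three values are the fewest for which the constraint can matter.

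Section 2 sets up the model and Section 3 gives the upper bounds. Section 4 contains the main lower bounds, and Section 5 treats approximation. The appendix discusses earlier work and contains the full proofs.

## 2 Model

A *game* $(A,\Theta,v,u)$ has $n$ actions, $d$ states, a sender utility $v$ and a receiver utility $u$. The utilities are rational numbers, $N\ge nd$ is the encoding length of the game, and $m=\min\{n,d\}$. We write $u_a,v_a\in\mathbb R^\Theta$ for the payoff vectors of action $a$. We write $|z|$ for the sum of the coordinates of $z$, and $\mathbf 1_\theta$ for a unit vector. We keep the standing assumption of Zhang et al. [2023].

**Assumption 2.1.** The actions are numbered so that $v_{a_1}\ge v_{a_2}\ge\dots\ge v_{a_n}$ coordinatewise.

At a belief $\mu$ the receiver takes the best response $a^*(\mu)$ of smallest index, so ties favor the sender. If $\mu$ is the prior, we call $a^*(\mu)$ the *default*. A scheme is *ex-post IR* if it only induces actions in $A^+(a^*(\mu))$, where $A^+(a)=\{b:v_b\ge v_a\}$.

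A scheme splits the prior into unnormalized posteriors, one for each recommended action. For $a\in A$ and $B\subseteq A$, put

$$C_a=\{z\in\mathbb R^\Theta_+ : u_a\cdot z\ge u_b\cdot z\ \text{ for all } b\in A\},$$

$$V_B(z)=\max\Big\{\sum_{b\in B}v_b\cdot z_b\ :\ z_b\in C_b,\ \sum_{b\in B}z_b=z\Big\}.$$

On its domain, $V_B$ is positively homogeneous and concave, hence superadditive. Write $V=V_A$ and $V^a=V_{A^+(a)}$. The sender's optimal utility is $V(\mu)$, and his optimal ex-post IR utility is

$$V_{\text{ex-post}}(\mu)=V^{a^*(\mu)}(\mu)=\min_{a:\ \mu\in C_a}V^a(\mu).\tag{1}$$

The second equality holds because $\mu\in C_a$ implies $A^+(a^*(\mu))\subseteq A^+(a)$.

**Definition 2.1 (gap set and price).** The *gap set* of a game is $\{\mu\in\Delta(\Theta):V(\mu)>V_{\text{ex-post}}(\mu)\}$. The problem No-Gap asks whether it is empty. If $v>0$, the *price* of ex-post IR is $\rho=\sup_\mu V(\mu)/V_{\text{ex-post}}(\mu)$. To approximate the price within a factor $c$ is to output a number in $[\rho/c,\rho]$.

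**Definition 2.2 (three-level and nondegenerate games).** A game is *three-level* if $v$ is state independent and takes at most three values. It is *nondegenerate* if every action is the unique best response at some belief.

We use two observations about state-independent senders.

* *Extreme defaults.* If the default has the highest value, silence is optimal. If it has the lowest value, the constraint is vacuous. In both cases the prior is outside the gap set.
* *Pruning.* Suppose that an action of the lowest value is nowhere the unique best response. Deleting it changes neither the other cones $C_a$ nor the sender's payoff at any belief, so it changes neither $V$ nor $V_{\text{ex-post}}$. Linear programming finds such actions, and we can delete them one at a time.

Our reductions start from $k$-Sum. The input consists of $k$ lists, each of $M$ nonnegative integers, and an integer target $T\ge0$. A *solution* is a choice of one position in each list such that the chosen entries add up to $T$. An instance is *normal* if every list contains $0$ and a positive number, and $T$ lies strictly between $0$ and the largest possible sum.

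**Fact 2.1.** The $k$-Sum problem is NP-hard when $k$ is part of the input. Under ETH there is $c>0$ such that, for every large enough fixed $k$, instances of length $N$ cannot be decided in time $O(N^{ck})$. Both statements hold for normal instances.

This is standard; see Pătraşcu and Williams [2010] for a stronger form. By the sparsification lemma [Impagliazzo et al., 2001] and the textbook reduction from 3-SAT, ETH gives $c_0>0$ such that Subset Sum with $\nu$ positive items of $O(\nu)$ bits and a positive target has no $O(2^{c_0\nu})$ algorithm. Add between $1$ and $k$ items equal to $T+1$, split the items into $k$ equal groups, and list the subset sums of each group. For fixed $k$ this is a normal instance of length $2^{\nu/k}\,\mathrm{poly}(\nu)$. Groups of size one give NP-hardness.

**Fact 2.2** (see Schrijver [1986], Chapters 7 and 10). Let all data be rational, of encoding length at most $L$, and write equations as pairs of inequalities.

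1. If a linear system is infeasible, then so is its *$\delta$-relaxation*, in which every inequality is loosened by $\delta$, for all $\delta\le2^{-\mathrm{poly}(L)}$.
2. Suppose that the right-hand side of a linear maximization problem is affine in a parameter $x$. Then there is a finite set $\Pi$ of affine functions, each of encoding length $\mathrm{poly}(L)$, such that the optimum equals $\min_{p\in\Pi}p(x)$ whenever it is finite.

Part 1 holds because the least feasible $\delta$ is the positive optimum of a linear program. For part 2, take the basic feasible solutions of the dual. The polynomials do not depend on the data.

## 3 Warmup: a finite set of test priors

The loss $V-V^a$ is a difference of concave functions of the prior, so we cannot expect it to peak at a corner of a best-response region. It becomes convex if we view it as a function of the whole scheme. An optimal scheme needs at most $m$ signals, and an extreme scheme is specified by $O(m)$ choices per signal. This gives the following theorem.

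**Theorem 3.1.** For every game satisfying Assumption 2.1 and every $s\in[m]$, one can compute in time $N^{O(sm)}$ a set $\mathcal T_s$ of $(n+d)^{O(sm)}$ priors, each of encoding length $\mathrm{poly}(N)$, with the following properties.

1. Every connected component of the gap set contains a point of $\mathcal T_m$.
2. If $v>0$, then $\max_{\mu\in\mathcal T_s}V(\mu)/V_{\text{ex-post}}(\mu)\ge(s/m)\rho$.

In particular, No-Gap is in coNP and can be decided in time $N^{O(m^2)}$.

The proof is in Appendix B.

## 4 The complexity of detecting a gap

We now show that the exponent $m^2$ cannot be improved, either in the running time or in the number of components.

**Theorem 4.1.** No-Gap is coNP-complete, even for nondegenerate three-level games. Under ETH there is $c>0$ such that, for every large enough fixed $m$, No-Gap cannot be decided in time $O(N^{cm^2})$ on either of the following classes:

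1. nondegenerate three-level games with at most $m$ states;
2. nondegenerate three-level games with at most $m$ actions.

**Theorem 4.2.** Let $m$ be large enough and $D\ge m^4$. There is a nondegenerate three-level game with at most $m$ states and at most $D$ actions whose gap set has $D^{\Omega(m^2)}$ connected components. The same holds with at most $m$ actions and at most $D$ states. For any game of either size that satisfies Assumption 2.1, the number of components is $D^{O(m^2)}$.

Section 4.1 deals with two states. Section 4.2 turns a packing problem into a game. Sections 4.3 and 4.4 then fit $k^2$ independent choices into a game with only $O(k)$ actions or only $O(k)$ states. All proofs are in Appendix C.

### 4.1 The binary state case

The test of Zhang et al. [2023, Remark 4.1] spends $O(n\log n)$ time on sorting the receiver's payoffs. This cost is unavoidable, although the actions arrive sorted by the sender's preference.

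**Proposition 4.1.** Every algebraic computation tree that decides No-Gap for games with two states, $n$ actions and real payoffs has depth $\Omega(n\log n)$. This holds even if $v$ is state independent and every action is a best response at some belief.

### 4.2 From packing programs to games

Suppose that the sender's three values are $1$, a small $\delta$, and $0$. He then packs as much probability as he can into the cones of the actions of value $1$. Ex-post IR is costless if what remains can be sent to an action of value $\delta$. The next definition isolates this structure.

**Definition 4.1 (packing program).** A *packing program* consists of

* a finite set $E$ of *resources*;
* a nonempty polytope $X=\{x\in\mathbb R^E_+:G'x\le f'\}$ of *supplies*, where $G'$ has $q'$ rows;
* $r\ge1$ nonempty polytopes $Q_i=\{y\in\mathbb R^E_+:\operatorname{supp}y\subseteq E_i,\ Gy\le f_i\}$, called *blocks*, which share a matrix $G$ with $q$ rows;
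* an affine *score* $\Phi(y)=\varphi\cdot y-\varphi_0$.

A *plan* at $x\in X$ is a choice of $y_i\in Q_i$ whose total $y=\sum_iy_i$ satisfies $y\le x$. It is *optimal* if it maximizes $|y|$, and its score is $\Phi(y)$. A resource $e$ is *abundant* if $x(e)\ge\sum_i\max_{y_i\in Q_i}y_i(e)$ for all $x\in X$. We require two properties.

* **(P1)** Each $Q_i$ contains a point $o_i$ that is supported on abundant resources.
* **(P2)** At each $x\in X$, either all optimal plans have negative score or all have score $0$. In the second case $x$ is *critical*.

**Lemma 4.1.** Given a packing program of encoding length at most $L$, one can construct in time $\mathrm{poly}(L)$ a nondegenerate three-level game with $|E|+r+2$ states and at most $3r+q+q'+5$ actions. There is a prior $\mu_x$ for each $x\in X$ such that the following hold.

1. If $x$ is critical and has encoding length at most $L$, then $\mu_x$ is in the gap set.
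2. If no supply is critical, the gap set is empty.
3. Let $x,x'$ be as in part 1. Suppose that they lie on opposite sides of a hyperplane of encoding length at most $L$ that contains no critical supply. Then $\mu_x$ and $\mu_{x'}$ lie in different components of the gap set.

In the game, each resource is a state and each block is an action of value $1$. One action of value $\delta$ is the default at the priors $\mu_x$. A second action of value $\delta$ accepts the remainder of an optimal plan when its score is negative. Actions of value $0$ enforce the linear constraints.

We apply the lemma to $k^2$-Sum. Index the lists by the *cells* $(i,j)\in[k]^2$, and let $w_{ijt}$, $t\in[M]$, be their entries.

**Definition 4.2 (representation).** A packing program *represents* an instance of $k^2$-Sum if:

1. it has a critical supply only if the instance has a solution;
2. to each solution corresponds a critical supply of polynomial encoding length;
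3. the supplies of any two different solutions lie on opposite sides of a hyperplane of polynomial encoding length that contains no critical supply.

### 4.3 Games with few actions

**Lemma 4.2.** Given an instance of $k^2$-Sum, one can in polynomial time either conclude that it has no solution, or build a packing program that represents it and has $r=q=2k$, $q'=4k+2$ and $|E|=k^2M+k$.

Each entry of each list is a resource. We want the supply to put equal mass on all cells, and to concentrate the mass of each cell on a single entry. These are $k^2$ conditions of each kind, but $X$ may have only $O(k)$ constraints. We therefore let the blocks check the conditions. Two blocks handle each row of cells. Different rows use different resources, so all rows can share the same $O(k)$ inequalities.

### 4.4 Games with few states

**Lemma 4.3.** Given an instance of $k^2$-Sum, one can in polynomial time build a packing program that represents it and has $r=k$, $|E|=8k+2$ and $q+q'=O(k^2M)$.

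Here a single coordinate of the supply stores the $k$ choices of a row as its digits. A block recovers the digits by evaluating a circuit with $O(k)$ gates, and it needs one resource per gate. These resources are abundant, so all $k$ blocks can use the same ones without interfering.

## 5 Approximating the sender's loss

Section 4 makes no claim about the size of the gap. The next theorem extends Example 1.1 and shows that even an almost total loss is hard to detect.

**Theorem 5.1.** Given a normal instance of $k$-Sum and a rational $\varepsilon\in(0,\frac12)$, one can construct in polynomial time a nondegenerate three-level game with sender values $1,\varepsilon,\varepsilon/2$ such that:

1. if the instance has no solution, the gap set is empty;
2. if it has a solution, some prior $\mu$ has $V(\mu)\ge1-\varepsilon$ and $V_{\text{ex-post}}(\mu)=\varepsilon$.

The game can be chosen to have $2k+1$ states, or alternatively to have at most $3k+3$ actions.

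Consequently it is NP-hard to distinguish the two cases, and to approximate the price within a factor $2^{\sqrt N}$. Under ETH both tasks need time $N^{\Omega(m)}$ for every large enough fixed $m$, both with at most $m$ states and with at most $m$ actions.

Theorem 3.1 with $s=1$ approximates the price within a factor $m$ in time $N^{O(m)}$. So under ETH the exponent is $\Theta(m)$ for every factor between $m$ and $2^{\sqrt N}$. With few states, a linear exponent suffices for any fixed accuracy.

**Proposition 5.1.** If Assumption 2.1 holds and $v>0$, then for every $\varepsilon\in(0,1)$ the price can be approximated within a factor $1+\varepsilon$ in time $(N/\varepsilon)^{O(d)}$.

Thus, with few states, the quadratic exponent of Theorem 4.1 is the cost of an exact answer. Both proofs are in Appendix D.

## 6 Conclusion

We determined how far the binary-state test for costless ex-post IR can be extended. Its running time is optimal in the algebraic model. For general games with an ordered sender, the question is coNP-complete. Under ETH its exponent is quadratic in the smaller dimension of the game, and the same exponent governs the number of components of the gap set.

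Two questions remain. Our reductions use payoffs with many bits, and we have not treated payoffs written in unary. We also do not know whether, with $n$ actions and many states, the price can be approximated within a constant factor in time $N^{o(n^2)}$.

## A Related literature

The model and the no-gap question are due to Zhang et al. [2023], which is the closest work. Besides the binary-state test, they give no-gap results for trading games and for credence goods. We know of no earlier lower bound for the question. Babichenko et al. [2021] study persuasion under general constraints on posteriors at a given prior. Dughmi and Xu [2016] prove that persuasion is hard when the prior is described succinctly. Our games are written out explicitly and are easy at each single prior, so all of the hardness comes from quantifying over priors.

No-Gap is related to two problems in optimization. The first is polytope containment. Freund and Orlin [1985] show that it is coNP-complete to test whether a polytope given by inequalities lies in one given by vertices. Knauer et al. [2015] prove W[1]-hardness in the dimension for the related problem of norm maximization. Our Theorem 5.1 rests on the classical hardness of finding a vertex with a prescribed objective value [Chandrasekaran et al., 1982]. The second problem is bilevel linear programming, of which our packing programs are a special case. It is NP-hard [Jeroslow, 1985], even with one leader variable [Sugishita and Carvalho, 2025]. Buchheim and Duer [2026] classify it by the size of the follower's problem. Our parameter is smaller: the $\Theta(k)$ blocks together have order $k^2$ variables or constraints, while the game has only $O(k)$ states or actions.

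The proof of Lemma 4.3 borrows three known ideas. These are simulating a computation by a linear program [Dobkin et al., 1979], storing many choices in one leader variable [Sugishita and Carvalho, 2025], and creating many linear pieces by composing sawtooth maps [Telgarsky, 2016]. What we add is the sharing of states or actions between blocks, which squares the exponent, and the realization of the resulting programs as nondegenerate games whose gap is controlled at every prior.

## B Missing proofs from Section 3

**Proof of Theorem 3.1.** Adding a constant to $v$ does not change the gap set, so assume $v>0$. For $a\in A$ and $S\subseteq A$ with $|S|=s$, let $\Omega_{a,S}$ be the polytope of tuples $((z_b)_{b\in S},z_*)$ with

$$z_b\in C_b,\qquad z_*\ge0,\qquad \mu:=z_*+\sum_{b\in S}z_b\in C_a,\qquad|\mu|=1 .$$

Let $\mathcal T_s$ be the set of priors $\mu$ at the vertices of all these polytopes.

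Each polytope has $(s+1)d$ nonnegative variables and at most $(s+1)n+1$ further constraints. So a vertex has at most $(s+1)m+1$ nonzero coordinates. It is determined by its support together with equally many of the further constraints, taken as equations. There are at most $n^{s+1}$ pairs $(a,S)$. This gives the bounds on the size of $\mathcal T_s$, on the encoding lengths and on the running time.

On $\Omega_{a,S}$ put $F=\sum_{b\in S}v_b\cdot z_b$. Then $F\le V(\mu)$, because $z_*$ lies in some cone and earns a nonnegative amount. For $c\ge0$, the function $F-cV^a(\mu)$ is convex on $\Omega_{a,S}$.

Every prior has an optimal scheme with at most $m$ nonzero vectors $z_b$. The bound $n$ is trivial. For the bound $d$, take any optimal scheme and optimize over nonnegative rescalings of its nonzero vectors. This is a linear program with $d$ equations, and we take a basic optimal solution.

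*Part 2.* Let $\mu_0$ be a prior with default $a$, and put $c=(s/m)V(\mu_0)/V_{\text{ex-post}}(\mu_0)$. In an optimal scheme with at most $m$ vectors, keep the $s$ most valuable ones, padding with zero vectors if needed, and merge the others into $z_*$. This is a point of some $\Omega_{a,S}$ with $F-cV^a(\mu)\ge0$. By convexity, the same inequality holds at a vertex. At that vertex, (1) gives $V(\mu)\ge F\ge cV^a(\mu)\ge cV_{\text{ex-post}}(\mu)$.

*Part 1.* Take $s=m$ and let $\Omega^+_{a,S}=\{F>V^a(\mu)\}\subseteq\Omega_{a,S}$. By (1) and the two observations above, the gap set is the union of the images of the sets $\Omega^+_{a,S}$ under the linear map $\mu$.

Consider a point of $\Omega^+_{a,S}$ that is not a vertex. It lies in the interior of a chord of its minimal face. The convex function $F-V^a(\mu)$ is nondecreasing from the point towards at least one end of the chord, and that end lies in a smaller face. Repeating this step joins the point to a vertex by a path inside $\Omega^+_{a,S}$. The image of the path stays in the gap set and ends in $\mathcal T_m$.

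Finally, two linear programs decide whether a given prior is in the gap set. So a point of $\mathcal T_m$ certifies a gap, and checking all of $\mathcal T_m$ decides No-Gap. ∎

## C Missing proofs from Section 4

### C.1 Missing proofs from Section 4.1

**Proof of Proposition 4.1.** Ben-Or [1983] proved that an algebraic computation tree deciding a subset of $\mathbb R^k$ with $K$ connected components has depth $\Omega(\log K)-O(k)$.

Let $\Theta=\{0,4k+2\}$. Each action has a location $y$ and gives the receiver $-(y-\theta)^2$, so she chooses a location nearest to her posterior mean. There are $3k+1$ actions:

* one at $4j+1$ with sender value $j+1$, for $j=0,\dots,k$;
* one at $4j-1$ with value $0$, for $j=1,\dots,k$;
* one at each of the inputs $y_1,\dots,y_k\in[1,4k-1]$, with value $0$.

Other values of $n$ are reached by duplicating an action. Each action is a best response when the mean equals its location. The action at $4j+1$ can be a best response only for means in $[4j,4j+2]$. Hence $V\le1+x/4$ at a prior with mean $x$.

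Suppose that no input lies in an interval $(4j-1,4j+1)$. Then the mean $4j$ yields the value $j+1$, for every $j$. Consider a prior with mean $x$ whose default has value $j+1$, where $0\le j<k$. Splitting it into the means $4j$ and $4j+4$ is ex-post IR and earns $1+x/4$. All other priors have an extreme default. So the gap set is empty.

Suppose instead that some input lies in $(4j-1,4j+1)$, so that $1\le j<k$. Let $x>4j$ be the least mean at which the action at $4j+1$ is a best response. At this prior, ex-post IR allows only posteriors with mean at least $x$, so $V_{\text{ex-post}}=j+1$. Splitting into the means $0$ and $4k$ earns $1+x/4>j+1$. So there is a gap.

The inputs without a gap therefore form the set $\big(\bigcup_{j=0}^{k-1}[4j+1,4j+3]\big)^k$, which has $k^k$ components. Checking the range of the inputs and writing down the game take $O(k)$ steps, so Ben-Or's bound gives the claim. ∎

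### C.2 Missing proofs from Section 4.2

**Proof of Lemma 4.1.** Call an affine function $\psi$ on $\mathbb R^E$ *safe* if it has encoding length at most $L$ and vanishes at no critical supply. If no supply is critical, then $\psi=0$ is safe.

*Step 1: a margin for the score.* By Fact 2.2(2), the optimal value of $|y|$ at $x$ is a minimum of affine functions $p(x)$ of polynomial encoding length. For each such $p$ and each safe $\psi$, consider the system

$$x\in X,\qquad\psi(x)=0,\qquad(y_i)\text{ is a plan at }x,\qquad|y|\ge p(x),\qquad\Phi(y)\ge0 .$$

A plan with $|y|\ge p(x)$ is optimal, so the system is infeasible by (P2). Fact 2.2(1) gives a single $\gamma=2^{-\mathrm{poly}(L)}\in(0,1)$ such that

$$\Phi(y)<-\gamma\quad\text{for every optimal plan at a supply where a safe function vanishes.}\tag{2}$$

*Step 2: states and cones.* Let $\Theta=E\cup\{\tau_1,\dots,\tau_r,\omega,\omega'\}$, and write $z_E$ for the restriction of $z$ to $E$. Choose an integer $R$ of polynomial encoding length with $R\ge2+|\varphi_0|+|\varphi\cdot y|+|y|$ for all $y\in X\cup Q_1\cup\dots\cup Q_r$. For $x\in X$ put

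$$\hat x=x+\sum_{i=1}^r\mathbf 1_{\tau_i}+R\,\mathbf 1_\omega+(R+\Phi(x)+\gamma)\,\mathbf 1_{\omega'},\qquad\mu_x=\hat x/|\hat x| .$$

Then $\hat x\ge0$ and $|\hat x|\le(r+4)R$. Define the cones

$$K_0=\{\lambda\hat x:\lambda\ge0,\ x\in X\},\qquad K_i=\{\lambda(y+\mathbf 1_{\tau_i}):\lambda\ge0,\ y\in Q_i\}\quad(i\in[r]).$$

Any two of them meet only in $0$, as the coordinates $\omega,\tau_1,\dots,\tau_r$ show. Define the linear function

$$\ell(z)=-\varphi\cdot z_E+R\sum_iz(\tau_i)+z(\omega')-z(\omega).$$

We have $\ell(\hat x)=rR-\varphi_0+\gamma>0$, and $\ell(y+\mathbf 1_{\tau_i})=R-\varphi\cdot y>0$ for $y\in Q_i$. So $\ell$ is positive on $K_i\setminus\{0\}$ for $0\le i\le r$. For a plan at $x$ with total $y$,

$$\ell\Big(\hat x-\sum_i(y_i+\mathbf 1_{\tau_i})\Big)=\Phi(y)+\gamma.\tag{3}$$

For $z\ge0$, let

$$h(z)=\max\Big\{\sum_{i=1}^r|z_i|\ :\ z_i\in K_i,\ \sum_{i=1}^rz_i\le z\Big\}.$$

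By Fact 2.2(2), $h=\min_{p\in\Pi}p$ for a finite set $\Pi$ of affine functions of polynomial encoding length.

**Claim.** Every maximizer for $h(\hat x)$ has the form $z_i=y_i+\mathbf 1_{\tau_i}$, where $(y_i)$ is an optimal plan at $x$.

To see this, write $z_i=\lambda_i(y_i+\mathbf 1_{\tau_i})$ with $y_i\in Q_i$. The coordinate $\tau_i$ forces $\lambda_i\le1$. Add $(1-\lambda_i)(o_i+\mathbf 1_{\tau_i})$ to each $z_i$. The resource part of the new vector lies in $Q_i$, so no abundant resource is overused. The use of the other resources does not change. The new vectors are therefore feasible, and maximality gives $\lambda_i=1$ for all $i$. The objective is then $r+|y|$, so the plan is optimal. This proves the claim.

*Step 3: a preliminary receiver.* For $j\in[q]$, let $g_j(z)$ be the $j$th entry of $Gz_E-\sum_if_i\,z(\tau_i)$. Since $Q_i$ is nonempty and bounded,

$$K_i=\{z\ge0:\operatorname{supp}z\subseteq E_i\cup\{\tau_i\},\ g_j(z)\le0\text{ for all }j\}\qquad(i\in[r]).$$

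Likewise, $K_0$ consists of the $z\ge0$ with

$$G'z_E\le f'\,\frac{z(\omega)}R,\qquad z(\tau_i)=\frac{z(\omega)}R\ \ (i\in[r]),\qquad z(\omega')=\varphi\cdot z_E+(R-\varphi_0+\gamma)\frac{z(\omega)}R .$$

Write these conditions as $q'+2r+2$ inequalities $g'_j(z)\le0$. Rescale all $g_j$ and $g'_j$ by positive factors so that their coefficients lie in $[-1,1]$. Put $\Lambda(z)=4(r+4)z(\omega)-2|z|$. Then $\Lambda(z)\ge2|z|$ on $K_0$, and $\Lambda(z)=-2|z|$ on $K_1,\dots,K_r$.

The following table defines a receiver utility $u^0$.

| action $a$ | payoff $u^0_a\cdot z$ |
|---|---|
| $\alpha_i$ for $i\in[r]$ | $-\sum_{\theta\notin E_i\cup\{\tau_i\}}z(\theta)$ |
| $\alpha_0$ | $\Lambda(z)$ |
| one *guard* for each listed function | $0$; each $g_j(z)$; each $\Lambda(z)+g'_j(z)$ |

Under $u^0$, the best-response cone of $\alpha_i$ is exactly $K_i$, for $0\le i\le r$. For $i\ge1$, comparison with the guard $0$ forces the support condition, and comparison with the guards $g_j$ then forces $g_j\le0$. Conversely, on $K_i$ the action $\alpha_i$ earns $0$ and no action earns more. For $i=0$, comparison with the guards $\Lambda+g'_j$ forces $z\in K_0$. Conversely, on $K_0$ these guards earn at most $\Lambda(z)$, and all other actions earn at most $|z|\le\Lambda(z)$.

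From now on, "$z\in K_i$" inside a linear system stands for $z\ge0$ together with $(u^0_a-u^0_{\alpha_i})\cdot z\le0$ for all actions $a$ in the table.

*Step 4: the choice of $\delta$.* For an affine function $\psi(x)=\psi_1\cdot x+\psi_0$, put $\hat\psi(z)=\psi_1\cdot z_E+\psi_0z(\omega)/R$. Then $\hat\psi(\hat x)=\psi(x)$. Consider three families of linear systems.

* **(S1)** For $0\le i\le r$: $\ z\in K_i$, $\ |z|=1$, $\ \ell(z)\le0$.
* **(S2)** For safe $\psi$ and $p\in\Pi$: $\ \mu\in K_0$, $\ |\mu|=1$, $\ \hat\psi(\mu)=0$, $\ z_i\in K_i$ for $i\in[r]$, $\ \sum_iz_i\le\mu$, $\ \sum_i|z_i|\ge p(\mu)$, $\ \ell(\mu-\sum_iz_i)\ge0$.
* **(S3)** For critical $x$ of encoding length at most $L$: $\ z_i\in K_i$ for $0\le i\le r$, $\ z_*\ge0$, $\ \ell(z_*)\le0$, $\ z_*+\sum_{i=0}^rz_i=\mu_x$, $\ \sum_{i=1}^r|z_i|\ge h(\mu_x)$.

All of them are infeasible. For (S1), this is the positivity of $\ell$. In (S2), $\mu=\mu_x$ for a supply with $\psi(x)=0$, and $(z_i)$ is a maximizer for $h(\mu_x)$. The claim, (3) and (2) then give $\ell(\mu-\sum_iz_i)<0$. In (S3), the claim shows that $z_1,\dots,z_r$ use all of the mass of the states $\tau_i$. This forces $z_0=0$, and then (3) gives $\ell(z_*)=\gamma/|\hat x|>0$.

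Each system has encoding length $\mathrm{poly}(L)$. By Fact 2.2(1), we can fix $\delta=2^{-\mathrm{poly}(L)}\in(0,1)$ such that all their $\delta$-relaxations are infeasible. Both $\gamma$ and $\delta$ are computed from $L$ alone, without listing the systems.

*Step 5: the game.* Let $U=1+\max_{a,\theta}|u^0(a,\theta)|$. Add $\delta$ to the receiver's payoff from $\alpha_0,\dots,\alpha_r$ in every state, and leave the guards unchanged. Add one more action $\beta$, with $u_\beta\cdot z=-(U/\delta)\ell(z)$. The sender gets $1$ from $\alpha_1,\dots,\alpha_r$, gets $\delta$ from $\alpha_0$ and $\beta$, and gets $0$ from the guards. There are $3r+q+q'+5$ actions. Let $C_a$ denote the cones of this game.

All receiver payoffs other than those of $\beta$ lie in $(-U,U)$. We record three properties.

* **(a)** Let $0\le i\le r$. If $z\in C_{\alpha_i}\cup K_i$ and $|z|\le1$, then $z$ satisfies the $\delta$-relaxation of "$z\in K_i$". By (S1), it follows that $\ell(z)\ge\delta|z|$ on $C_{\alpha_i}\cup K_i$. So $\beta$ is strictly the receiver's worst action at every nonzero point of these cones.
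* **(b)** The action $\alpha_i$ is the unique best response on $K_i\setminus\{0\}$. It beats the guards because of the bonus $\delta$, and it beats $\beta$ by (a). It beats every other $\alpha_j$ because $K_i\cap K_j=\{0\}$.
* **(c)** If $\ell(z)\le-\delta|z|$ and $z\ge0$, then $z\in C_\beta$, and $\beta$ is the unique best response unless $z=0$. This applies to $z=\mathbf 1_\omega$. Conversely, $z\in C_\beta$ implies $\ell(z)\le0$, by comparison with the guard $0$.

By (b) and (c), every action of positive value is a unique best response somewhere. So pruning the guards makes the game nondegenerate. Pruning preserves the gap set, and we analyze the unpruned game.

*Step 6: proof of part 1.* By (b), the default at $\mu_x$ is $\alpha_0$, and $V(\mu_x)\ge h(\mu_x)$. An ex-post IR scheme writes $\mu_x=z_*+\sum_{i=0}^rz_i$ with $z_*\in C_\beta$ and $z_i\in C_{\alpha_i}$. By (a) and (c), it satisfies every relaxed constraint of (S3) before the last. So it violates the last, which means $\sum_{i\ge1}|z_i|<h(\mu_x)-\delta$. Its value is at most $\sum_{i\ge1}|z_i|+\delta<h(\mu_x)$. Hence $\mu_x$ is in the gap set.

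*Step 7: proof of parts 2 and 3.* Let $\psi$ be safe, and let $\mu$ be any prior with $\hat\psi(\mu)=0$. We show that $\mu$ is outside the gap set. We may assume that its default is $\alpha_0$ or $\beta$, since the other defaults are extreme.

Choose $z_i\in C_{\alpha_i}$ for $i\in[r]$ with $\sum_iz_i\le\mu$ so as to maximize $H=\sum_i|z_i|$. Then $V(\mu)\le H+\delta(1-H)$. If the remainder $z_*=\mu-\sum_iz_i$ lies in $C_\beta$, an ex-post IR scheme attains this bound. We check that it does.

* Suppose that the default is $\beta$. For every action $a$ we have $(u_\beta-u_a)\cdot\mu\ge0$, and $(u_\beta-u_a)\cdot z_i\le0$ by (a). So $z_*\in C_\beta$.
* Suppose that the default is $\alpha_0$. By (b), $H\ge h(\mu)=p(\mu)$ for some $p\in\Pi$. By (a), $\mu$ and $(z_i)$ satisfy every relaxed constraint of (S2) before the last. So $\ell(z_*)<-\delta\le-\delta|z_*|$, and $z_*\in C_\beta$ by (c).

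Taking $\psi=0$ gives part 2. For part 3, let $\psi$ define the given hyperplane. The linear function $\hat\psi$ does not vanish on the gap set, and it has opposite signs at $\mu_x$ and $\mu_{x'}$. ∎

### C.3 Missing proofs from Section 4.3

**Proof of Lemma 4.2.** The resources are the triples $(i,j,t)\in[k]^2\times[M]$ and $k$ *bonus* resources $e_1,\dots,e_k$. For a vector $y$, define the mass of a cell and the moment of a row by

$$y[i,j]=\sum_ty(i,j,t),\qquad\pi_i(y)=\sum_{j,t}t\,y(i,j,t).$$

Row $i$ has two blocks. The block $Q_i^-$ may use the triples of row $i$, and the block $Q_i^+$ may also use $e_i$. Both are defined by

$$y[i,1]=\dots=y[i,k]\le1,\qquad y(e_i)\le\pi_i(y).$$

Given the supports, all $2k$ blocks are described by the same $2k$ inequalities:

$$\sum_iy[i,j]=\sum_iy[i,1]\ \ (2\le j\le k),\qquad\sum_iy[i,1]\le1,\qquad\sum_iy(e_i)\le\sum_i\pi_i(y).$$

Every block contains $0$, so (P1) holds. The supplies are the vectors $x\ge0$ with

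$$\sum_jx[i,j]=2k\ \text{ and }\ x(e_i)=kM\ \text{ for all }i,\qquad\sum_{i,j,t}w_{ijt}\,x(i,j,t)=2T .$$

A solution $(t_{ij})$ gives the supply that puts mass $2$ on each triple $(i,j,t_{ij})$ and $0$ on the other triples. If $X$ is empty, there is therefore no solution. Otherwise, define

$$\Phi(y)=\Big(\sum_{i,j}y[i,j]-2k^2\Big)+\sum_i\Big(\tfrac12\pi_i(y)-y(e_i)\Big).$$

Consider an optimal plan $(y_i^\pm)$ at a supply $x$. Since $\pi_i(y_i^+)\le kM$, optimality gives $y(e_i)=\pi_i(y_i^+)$. Hence

$$\Phi(y)=\Big(\sum_{i,j}y[i,j]-2k^2\Big)+\frac12\sum_i\big(\pi_i(y_i^-)-\pi_i(y_i^+)\big).$$

The first term is at most $0$. So is each summand of the second term, since otherwise the two blocks of that row could exchange their triples and use more bonus. Thus $\Phi(y)\le0$.

Suppose that $\Phi(y)=0$. Then the plan uses the whole supply of triples, each block takes mass $1$ from each cell of its row, and $\pi_i(y_i^+)=\pi_i(y_i^-)$ for all $i$. Within a cell, $y_i^+$ cannot use an index $t$ while $y_i^-$ uses an index $t'>t$, since exchanging a small amount of mass would increase the bonus. So in each cell, every index used by $y_i^+$ is at least every index used by $y_i^-$. The moments can then be equal only if both blocks use one and the same index $t_{ij}$ in each cell. It follows that $x$ puts mass $2$ on each triple $(i,j,t_{ij})$. By the last equation of $X$, $(t_{ij})$ is a solution.

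Conversely, let $x$ come from a solution. The unique optimal plan lets each block take one unit of every $(i,j,t_{ij})$ in its row and uses the full bonus $\sum_jt_{ij}$ in row $i$. Its score is $0$.

So (P2) holds, and the critical supplies are exactly those that come from solutions. Their triple coordinates are all $0$ or $2$. Any two of them are separated by a hyperplane $x(i,j,t)=1$, which contains no critical supply. ∎

### C.4 Missing proofs from Section 4.4

**Proof of Lemma 4.3.**

*Step 1: a penalty for each row.* For $t\in[M]$, let $I_t=\big[\frac{2t-2}{2M},\frac{2t-1}{2M}\big]$, and let $I=\bigcup_tI_t$. Let $S$ map each $I_t$ increasingly and affinely onto $[0,1]$. Let $F_{ij}$ equal $w_{ijt}$ on $I_t$. Extend $S$ and $F_{ij}$ to $\mathbb R$ continuously, linearly between the intervals and as constants beyond them.

For $(\xi,\eta)\in[0,1]\times[0,T]$, put $\xi_1=\xi$ and $\xi_{j+1}=S(\xi_j)\in[0,1]$. Define

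$$P_i(\xi,\eta)=\sum_{j=1}^k\operatorname{dist}(\xi_j,I)+\Big|\eta-\sum_{j=1}^kF_{ij}(\xi_j)\Big|\ \ge0 .$$

For $\mathbf t\in[M]^k$, the points $\xi$ with $\xi_j\in I_{t_j}$ for all $j$ form the interval

$$J(\mathbf t)=\sum_{j=1}^k(2t_j-2)(2M)^{-j}+\big[0,(2M)^{-k}\big].$$

These closed intervals are pairwise disjoint. We have $P_i(\xi,\eta)=0$ exactly when, for some $\mathbf t$, $\xi\in J(\mathbf t)$ and $\eta=\sum_jw_{ijt_j}$.

*Step 2: a circuit for the penalty.* A *gate* is a maximum of $O(M)$ affine functions of $\xi$, $\eta$ and earlier gates. Each of $S$, $F_{ij}$ and $\operatorname{dist}(\cdot,I)$ is continuous and piecewise linear with $O(M)$ pieces. Separating its convex kinks from its concave kinks writes it as a difference of two convex functions with $O(M)$ pieces. By adding the same constant to both, we make them nonnegative on $[0,1]$.

So six gates for each $j$ give $S(\xi_j)$, $F_{ij}(\xi_j)$ and $\operatorname{dist}(\xi_j,I)$ as differences of gates. One final gate, a maximum of two affine functions, equals $P_i$. There are $l^*=6k+1$ gates, and their values on $[0,1]\times[0,T]$ are nonnegative. Let $B\ge1$ be an integer of polynomial encoding length that bounds these values, and the absolute values of all coefficients, for all rows. Put $\kappa=1/(4B+1)$.

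*Step 3: the program.* Each row has two private resources, which hold $\xi$ and $\eta$. All rows share one resource for each gate index $l\in[l^*]$, and one *filler* resource. So $|E|=8k+2$.

A vector of the block $Q_i$ has private coordinates $\xi\in[0,1]$ and $\eta\in[0,T]$, and gate coordinates $\zeta_l\in[0,B]$. We require $\zeta_l$ to be at least each affine function of gate $l$ of $P_i$, evaluated at $\xi,\eta,\zeta_1,\dots,\zeta_{l-1}$. The filler coordinate equals $2l^*B-\sum_l(1+\kappa^l)\zeta_l$, which is nonnegative. The mass of the vector is therefore

$$2l^*B+\xi+\eta-\sum_{l=1}^{l^*}\kappa^l\zeta_l.\tag{4}$$

To get a common matrix $G$, stack the $O(kM)$ constraints of all $k$ blocks. In $f_i$, make the right-hand sides of the other blocks' constraints so large that they hold on all of $Q_i$.

A supply gives row $i$ private amounts $\xi^{(i)}\in[0,1]$ and $\eta^{(i)}\ge0$, where $\sum_i\eta^{(i)}=T$. It gives each shared resource the amount $2kl^*B$, so the shared resources are abundant. The correct evaluation of the circuit at $\xi=\eta=0$ is a point of $Q_i$ that uses only shared resources. This gives (P1). The score is minus the total use of the resource of the last gate.

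*Step 4: optimal plans evaluate the circuits.* The blocks do not compete for resources. So an optimal plan maximizes (4) separately in each block, subject to $\xi\le\xi^{(i)}$ and $\eta\le\eta^{(i)}$. Let $\zeta^*_l$ be the correct gate values at $(\xi^{(i)},\eta^{(i)})$. For any feasible vector, put

$$\Delta_0=(\xi^{(i)}-\xi)+(\eta^{(i)}-\eta)\ge0,\qquad\Delta_l=\zeta_l-\zeta_l^*\quad(l\ge1).$$

The constraint for an affine function that attains $\zeta_l^*$ gives $\Delta_l\ge-B\sum_{0\le j<l}|\Delta_j|$. Hence $\Delta_l\ge|\Delta_l|-2B\sum_{0\le j<l}|\Delta_j|$ for all $l\ge0$. The mass of the correct evaluation exceeds that of the given vector by

$$\sum_{l=0}^{l^*}\kappa^l\Delta_l\ \ge\ \Big(1-\frac{2B\kappa}{1-\kappa}\Big)\sum_{l=0}^{l^*}\kappa^l|\Delta_l|\ =\ \frac12\sum_{l=0}^{l^*}\kappa^l|\Delta_l| .$$

So the correct evaluations form the unique optimal plan. Its score is $-\sum_iP_i(\xi^{(i)},\eta^{(i)})\le0$, which gives (P2).

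By Step 1, a supply is critical exactly when there is a solution $(t_{ij})$ with $\xi^{(i)}\in J(t_{i1},\dots,t_{ik})$ and $\eta^{(i)}=\sum_jw_{ijt_{ij}}$ for all $i$. To each solution, assign the supply that uses the left endpoints of these intervals.

Two different solutions differ in some row $i$. Let $c$ be the right endpoint of the leftmost of their two intervals in that row. The intervals $J(\mathbf t)$ are closed and disjoint, with endpoints in $(2M)^{-k}\mathbb Z$. So the hyperplane $\xi^{(i)}=c+\frac12(2M)^{-k}$ separates the two supplies and contains no critical supply. ∎

### C.5 Proofs of the main theorems

Take an instance of $k^2$-Sum. Apply Lemma 4.2 or Lemma 4.3, and then Lemma 4.1 with $L$ a large enough polynomial in the length of the instance. If Lemma 4.2 finds that there is no solution, output a game with one action instead. We obtain two reductions to nondegenerate three-level games, with the following sizes.

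| construction | states | actions |
|---|---|---|
| Lemma 4.2 | $O(k^2M)$ | at most $12k+7$ |
| Lemma 4.3 | $9k+4$ | $O(k^2M)$ |

Both run in polynomial time, with a degree that does not depend on $k$. If the instance has no solution, the gap set is empty. In general, the gap set has at least as many components as the instance has solutions.

**Proof of Theorem 4.1.** Membership in coNP is part of Theorem 3.1. Hardness follows from Fact 2.1 and either reduction, after adding lists of zeros to make the number of lists a square.

For the ETH bound, put $k=\lfloor(m-7)/12\rfloor$. The first reduction then produces at most $m$ actions, and the second at most $m$ states. An $O(N^{cm^2})$ algorithm for either class would solve $k^2$-Sum with exponent $O(1+ck^2)$, where the hidden constant is absolute. For small $c$ and large $m$, this contradicts Fact 2.1. ∎

**Proof of Theorem 4.2.** The upper bound follows from Theorem 3.1. For the lower bound, take the same $k$, and let $T$ and all list entries be $0$. Then all $M^{k^2}$ choices are solutions. We can take $M=\Theta(D/k^2)$ so that the larger dimension of either game is at most $D$. Since $D\ge m^4$ and $m$ is large, $M\ge D^{1/3}$. So the gap set has at least $D^{k^2/3}$ components. ∎

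## D Missing proofs from Section 5

**Proof of Theorem 5.1.** Let $W_1,\dots,W_k$ be the lists. We first build a full-dimensional polytope

$$Z=\{x\in\mathbb R^E_+:g_j\cdot x\le f_j\text{ for }j\in[q]\}$$

with $0\in Z$ and all $g_j\ne0$. We also build a linear function $\sigma$ whose set of values on the vertices of $Z$ is $W_1+\dots+W_k$. There are two ways to do this.

* *Few constraints.* Let $Z$ be the product of $k$ simplices $\{x\in\mathbb R^M_+:|x|\le1\}$, and let the coefficients of $\sigma$ be the list entries. The vertex $0$ of a factor contributes $0$, which belongs to every list. Here $q=k$.
* *Low dimension.* Let $Z$ be the product of the polygons $\operatorname{conv}(\{(w,w^2):w\in W_i\}\cup\{(0,1)\})$, and let $\sigma$ add their first coordinates. Each polygon is two-dimensional because the instance is normal. It lies on or above the parabola, so every $(w,w^2)$ is a vertex. Here $|E|=2k$.

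Let $\Theta=E\cup\{\omega\}$ and $R=\max_{x\in Z}|x|/\varepsilon$. For $x\in Z$, let $\mu_x$ be the belief proportional to $x+R\,\mathbf 1_\omega$. Then $\mu_x(\omega)\ge1-\varepsilon$. These beliefs form a polytope $\hat Z$, whose vertices correspond to those of $Z$.

The actions are the pairs $(i,j)$ with $i\in\{-1,0,1\}$ and $j\in\{0,\dots,q\}$. Put $g_0=0$ and $f_0=0$, and define

$$u_{(i,j)}\cdot z=\Big[i\,\sigma(z_E)-\Big(iT+\frac{|i|}2\Big)\frac{z(\omega)}R\Big]+\Big[g_j\cdot z_E-f_j\frac{z(\omega)}R\Big].$$

The sender gets $1$ from $(\pm1,0)$, gets $\varepsilon$ from $(0,0)$, and gets $\varepsilon/2$ otherwise.

The receiver optimizes $i$ and $j$ separately. Since $Z$ is bounded, $j=0$ is optimal exactly on $\hat Z$. At $\mu_x$, the choice $i=\pm1$ is optimal exactly when $\pm(\sigma(x)-T)\ge\frac12$. So the sender's payoff at $\mu_x$ is $1$ if $|\sigma(x)-T|\ge\frac12$ and is $\varepsilon$ otherwise. Outside $\hat Z$ it is $\varepsilon/2$.

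By normality, the interior of $Z$ has points with $\sigma<T-\frac12$, with $\sigma=T$, and with $\sigma>T+\frac12$. So each action $(i,0)$ is a unique best response somewhere, and pruning makes the game nondegenerate.

Suppose that there is no solution. Then every vertex of $Z$ has $|\sigma-T|\ge1$. Splitting a prior of $\hat Z$ into vertices earns $1$ and is ex-post IR. Every prior outside $\hat Z$ has a default of the lowest value. So the gap set is empty.

Suppose that there is a solution, and let $x$ be a vertex with $\sigma(x)=T$. The default at $\mu_x$ has value $\varepsilon$, so ex-post IR allows only posteriors in $\hat Z$. Since $\mu_x$ is a vertex of $\hat Z$, nothing can be disclosed, and $V_{\text{ex-post}}(\mu_x)=\varepsilon$. The belief $\mathbf 1_\omega$ corresponds to the point $0\in Z$ and has payoff $1$, because $T\ge1$. So full disclosure earns at least $\mu_x(\omega)\ge1-\varepsilon$.

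The price is therefore $1$ in the first case and at least $1/\varepsilon-1$ in the second. If the instance has length $N_0$ and $\varepsilon=2^{-K}$, then $N\le K\cdot\mathrm{poly}(N_0)$. Taking $K$ to be a large enough polynomial in $N_0$ gives $2^K-1>2^{\sqrt N}$. The hardness statements now follow from Fact 2.1. ∎

**Proof of Proposition 5.1.** By Theorem 3.1 with $s=m$, the price is attained at a prior $\mu^*$ of encoding length $\mathrm{poly}(N)$. Let $a$ be its default. The polytope $P=C_a\cap\Delta(\Theta)$ is described by at most $n+d$ inequalities.

For a sequence of at most $d-1$ of these inequalities, let $P_j$ be the face on which the first $j$ are tight, with $P_0=P$. Discard the sequence if one of these faces is empty. Otherwise, let $x_j$ be the lexicographically least point of $P_j$. It is a vertex of $P$ and can be found in polynomial time.

Every point of $P$ is a convex combination of the points $x_j$ of some sequence. Indeed, given $y\in P_j$ with $y\ne x_j$, extend the segment from $x_j$ through $y$ to its last point in $P_j$. Some inequality is tight there that is not tight at $x_j$. Append this inequality and continue from the new point. The dimension of the face drops at each step.

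So $\mu^*=\sum_j\lambda_jx_j$ with $\lambda\ge0$ for some sequence. Taking a basic solution of this system, we may assume that each $\lambda_j$ is either $0$ or lies in $[2^{-\mathrm{poly}(N)},1]$. Round each $\lambda_j$ down to $1+\lceil\log_2(1/\varepsilon)\rceil$ significant binary digits. This gives $\lambda'_j\in[\lambda_j/(1+\varepsilon),\lambda_j]$, and there are only $\mathrm{poly}(N)/\varepsilon$ possible values for it.

Put $z=\sum_j\lambda'_jx_j$. The vectors $z$, $\mu^*-z$ and $z-\mu^*/(1+\varepsilon)$ all lie in $C_a$. Since $V$ and $V^a$ are nonnegative, homogeneous and superadditive on $C_a$,

$$V^a(z)\le V^a(\mu^*),\qquad V(z)\ge V(\mu^*)/(1+\varepsilon).$$

By (1), the ratio $V/V_{\text{ex-post}}$ at the prior $z/|z|$ is at least $\rho/(1+\varepsilon)$.

The algorithm tries every action, every sequence and every nonzero vector of rounded weights, and it outputs the largest ratio found. There are $(N/\varepsilon)^{O(d)}$ candidates, and each is evaluated by two linear programs. ∎
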